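# A LIMITED MEMORY ALGORITHM FOR BOUND CONSTRAINED CONVEX QUADRATIC PROGRAMMING THAT NEARLY MATCHES CONJUGATE GRADIENTS IN EXACT ARITHMETIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** In exact arithmetic, the conjugate gradient method minimizes a convex quadratic function of $n$ variables with $O(n)$ gradient evaluations and $O(n)$ storage, whatever the conditioning. We prove that finite bounds on the variables cost only logarithmic factors. In exact real arithmetic, a randomized algorithm that stores $O(n)$ numbers reaches accuracy $\epsilon$ after an expected $O(n\log^2(2n)\log(2+n\Gamma/\epsilon))$ gradient evaluations, where $\Gamma$ is the scaled norm of the initial gradient. It needs $O(n)$ further operations per evaluation. We also prove a finite precision version in which every stored bit is counted. For $L$-bit integer data with $L\ge\log_2 2n$, exact gradients and any $1\le m\le n$, accuracy $2^{-L}$ is reached with $\tilde O(mnL)$ bits of storage and an expected $\tilde O(n^{3/2}m^{-1/2}L)$ gradient evaluations at $O(L)$-bit points.

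*Key words and phrases.* Bound constrained optimization, limited memory, conjugate gradients, gradient complexity, interior point method.

## 1. INTRODUCTION

We study the problem

$$\text{minimize}\quad f(x)=\tfrac12x^TAx+b^Tx \tag{1.1}$$

$$\text{subject to}\quad x\in\Omega=\{x\in\Re^n:\ l\le x\le u\}, \tag{1.2}$$

where $A$ is symmetric positive semidefinite and the bounds $l<u$ are finite. The matrix $A$ is not stored, and $f$ is accessible only through its gradient $g(x)=Ax+b$. A point $x\in\Omega$ is an *$\epsilon$-solution* if

$$g(x)^T(x-x')\le\epsilon\quad\text{for all } x'\in\Omega. \tag{1.3}$$

This implies $f(x)-\min_\Omega f\le\epsilon$. It also implies $\|P_\Omega(x-g(x))-x\|^2\le\epsilon$, where $P_\Omega$ is the projection onto $\Omega$.

Without bounds, the conjugate gradient method [9] needs $n$ steps and a few vectors. Limited memory methods for bounds, such as L-BFGS-B [2] and the subspace method of Ni and Yuan [15], aim at the same efficiency with $O(mn)$ storage for a small $m$. Ni and Yuan identify their projected gradient steps as the obstacle to fast convergence and ask how it can be avoided. The difficulty is already present for quadratic functions. The methods of [16], [14] and [4] restart conjugate gradients when the active set changes, and their known worst-case bounds depend on the number of faces or on the condition number. A recent method of this kind is given in [18].

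Two classical approaches are independent of the conditioning. One recovers $A$ from $n+1$ gradients and stores $n^2$ numbers. The other follows the central path [11], [13] and solves each Newton system by conjugate gradients. It stores $O(n)$ numbers but needs about $n^{3/2}\log(1/\epsilon)$ gradient evaluations. To our knowledge, this is the best earlier condition-free bound for methods that store a fixed number of vectors.

We give one algorithm, with a parameter $m$, and two implementations of it. Throughout, $\tilde O$ hides powers of $\log(nL)$, and storage and work exclude those of the gradient routine.

- **Exact arithmetic (Theorem 4.2).** The algorithm stores $O(n)$ real numbers. It makes an expected $O(n\log^2(2n)\log(2+n\Gamma/\epsilon))$ gradient evaluations, with $O(n)$ operations per evaluation. Here $\Gamma$ is the scaled norm of the initial gradient.
- **Finite precision (Theorem 4.5).** Suppose that the data are $L$-bit integers, $L\ge\log_2 2n$, $\epsilon=2^{-L}$, and gradients are exact. For any $1\le m\le n$, the algorithm stores $\tilde O(mnL)$ bits. It makes an expected $\tilde O(n^{3/2}m^{-1/2}L)$ gradient evaluations, with $\tilde O(mnL)$ bit operations per evaluation.

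The first result is optimal up to logarithmic factors. Indeed, any randomized method needs $n/\mathrm{polylog}(n)$ gradients for some unconstrained problems whose condition number and inverse accuracy are polynomial in $n$, even with unlimited storage [1]. A box of polynomial size turns these into instances of (1.1)-(1.2). The second result shows that additional memory buys a provable reduction in the number of evaluations, and that this gain does not depend on long numbers.

The algorithm replaces about $\sqrt m$ path following steps by a random search. The search needs about $m$ linear systems with one matrix, and their right-hand sides are known in advance. We then show that all these systems can be solved with $O(n)$ products with $A$, as few as a single system needs. In exact arithmetic, the $m$ solutions are held in one vector and released one at a time. In finite precision, we use the fact that the inverse of a slightly perturbed matrix has rank one modulo the integers.

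Several ingredients come from earlier work. The primal-dual scaling is classical [11], [13], and the search is a randomized multiplicative method in the tradition of [8]. The closest precedent for it is [19], where linear programs are solved in matrix multiplication time by applying coordinate mirror descent to an equation set up with one explicit inverse. Random rounding is used as in [17]. Section 4.2 builds on $p$-adic lifting [3] and on the cyclic Smith form of randomly perturbed matrices [6]. One integer linear system can be solved in linear space with about $n^2$ products [12]. Kelner [10] solves it with as many bit operations as about $n$ products, and we claim no novelty for the operation count with one right-hand side.

Section 2 states the algorithm and Section 3 proves its convergence. Section 4 counts gradient evaluations and storage.

## 2. ALGORITHM

After a shift and a diagonal scaling, which preserve (1.3), we may assume that $\Omega=[-1,1]^n$. We put $\Gamma=\|g(0)\|$ in these variables, where $\|\cdot\|$ is the Euclidean norm. Since $g$ is affine, a product $Ay$ costs one gradient evaluation at a small multiple of $y$, and this point can be taken in $\Omega$. We fix an integer $m$ with $1\le m\le n$.

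**2.1. Primal-dual pairs and residuals.** Let $N=2n$, let $e$ be the vector of ones, and let $J=(I,-I)^T\in\Re^{N\times n}$. A pair $(p,q)\in\Re^N\times\Re^N$ is *consistent* if, for some $x$,

$$p=e+Jx,\qquad J^Tq=g(x). \tag{2.1}$$

If also $p,q\ge0$, then $x\in\Omega$, and for every $x'\in\Omega$

$$g(x)^T(x-x')=q^T\big(p-(e+Jx')\big)\le p^Tq. \tag{2.2}$$

For $p,q>0$ and $\mu>0$ put $v_i=(p_iq_i/\mu)^{1/2}$. The neighborhood $\mathcal N(\mu)$ consists of the positive consistent pairs with

$$v\ge\tfrac12e,\qquad \|v-e\|^2\le m. \tag{2.3}$$

These pairs satisfy $p^Tq=\mu\|v\|^2\le4N\mu$.

Fix $(p,q)\in\mathcal N(\mu)$ and define

$$D=\mathrm{diag}\big((p_i/q_i)^{1/2}\big),\qquad W=D^{-1}J,\qquad H=A+W^TW .$$

The matrix $W^TW$ is diagonal and positive definite. The *scaled form* of a pair $(p',q')$ is $\mu^{-1/2}(D^{-1}p',Dq')$. Thus $(p,q)$ has scaled form $(v,v)$, and the consistent pairs are those with scaled form

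$$(v+W\xi,\ v+\zeta),\qquad\text{where}\quad W^T\zeta=A\xi. \tag{2.4}$$

For any $z,\lambda\in\Re^N$ define

$$\xi=H^{-1}W^T(z+\lambda-2v),\qquad r=r(z,\lambda)=z-v-W\xi, \tag{2.5}$$

$$\gamma(z,\lambda)=(z-r)^T(\lambda+r),\qquad G(z,\lambda)=\gamma(z,\lambda)-N+\tfrac12\|r\|^2. \tag{2.6}$$

**Lemma 2.1.** *The pair $(z-r,\lambda+r)$ is the scaled form of a consistent pair, and*

$$\gamma=v^T(z+\lambda)-\|v\|^2+\xi^TA\xi. \tag{2.7}$$

*The function $G$ is convex. If $z,\lambda>0$ and $z_i\lambda_i\ge1$ for all $i$, then $G+m\ge\frac12\|r\|^2$.*

*Proof.* We have $z-r=v+W\xi$. The vector $\zeta=\lambda+r-v$ equals $z+\lambda-2v-W\xi$, so $W^T\zeta=H\xi-W^TW\xi=A\xi$. This is (2.4). Expanding $(v+W\xi)^T(v+\zeta)$ gives (2.7). Since $\xi$ and $r$ are affine in $(z,\lambda)$, the function $G$ is convex.

Under the last assumption, $z+\lambda\ge2e$. Hence $\gamma\ge2v^Te-\|v\|^2=N-\|v-e\|^2\ge N-m$. □

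**2.2. Sampled search.** The search moves on the curves $z_i\lambda_i=1$ and tries to make $r$ small. Put

$$\ell=\lceil\ln N\rceil,\qquad S=100\ell,\qquad K=1000Sm,\qquad T=SK=10^7\ell^2m. \tag{2.8}$$

For $y\in\Re^N$, define positive vectors $z(y)$, $\lambda(y)$ and a potential $\Psi(y)$ by

$$z_i\lambda_i=1,\qquad z_i-\lambda_i=\frac{2m}{N}\sinh y_i,\qquad \Psi(y)=\frac{2m}{N}\sum_{i=1}^N\cosh y_i. \tag{2.9}$$

Then $\Psi(0)=2m$, $\nabla\Psi=z-\lambda$, and

$$\|z+\lambda-2e\|_1\le\|z-\lambda\|_1\le\Psi. \tag{2.10}$$

A *random Walsh vector* $h\in\{-1,1\}^N$ has components $h_i=(-1)^{\langle i-1,j\rangle}$. Here $j$ is a uniform string of $\lceil\log_2N\rceil$ bits, and $\langle\cdot,\cdot\rangle$ is the inner product of binary digits. It satisfies $\mathbb E\,hh^T=I$, and it can be generated from $j$ in $O(N)$ operations.

The search starts from $y_0=0$ and makes the following step for $t=0,\dots,T-1$. Write $z_t,\lambda_t,r_t,\Psi_t,G_t$ for the values at $y_t$. If $\Psi_t>K/5$, the search fails. Otherwise it draws, independently, a random Walsh vector $h_t$ and a uniform $\theta_t\in[0,1)$, and sets

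$$\rho_t=h_t^Tr_t,\qquad \hat\rho_t=\lfloor\rho_t+\theta_t\rfloor,\qquad y_{t+1}=y_t-s_th_t/K, \tag{2.11}$$

where $s_t$ is the point of $[-K,K]$ nearest to $\hat\rho_t$. The search returns the means $\bar z,\bar\lambda$ of $z_t,\lambda_t$ over $0\le t<T$.

The vectors $r_t$ are never formed, because

$$\rho_t=h_t^T(z_t-v)-\xi_t^TW^T(z_t+\lambda_t-2v),\qquad\text{where}\quad H\xi_t=W^Th_t. \tag{2.12}$$

The linear systems in (2.12) do not depend on the iterates.

We allow $\rho_t+\theta_t$ to be computed with an error of at most $1/(200T)$. By (2.3) and (2.10), $\|z_t+\lambda_t-2v\|\le K$ at every executed step. It therefore suffices to know $\theta_t$ to within $1/(400T)$, and $\xi_t$ to within

$$1/(400\,TK\|W\|). \tag{2.13}$$

**2.3. Limited memory algorithm.** Let $\alpha=1/16$ and $\beta=\frac1{100}\sqrt{m/N}$.

**Algorithm 2.2.**

*Step 0.* Set $x=0$, and stop if $\Gamma=0$. Choose $\mu\in[\Gamma,2\Gamma]$, and set $p=e$ and $q=\mu e+\frac12Jg(0)$.

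*Step 1.* If $4N\mu\le\epsilon$, return $x$.

*Step 2.* Run the search of Section 2.2. Repeat this step if the search fails.

*Step 3.* Compute $\bar r=r(\bar z,\bar\lambda)$. Let $(p^+,q^+)$ be the consistent pair with scaled form

$$(1-\alpha)(v,v)+\alpha(\bar z-\bar r,\ \bar\lambda+\bar r). \tag{2.14}$$

Put $\mu^+=\mu/(1+\beta)$.

*Step 4.* If $(p^+,q^+)\in\mathcal N(\mu^+)$, replace $(p,q,\mu)$ by $(p^+,q^+,\mu^+)$ and update $x$ by (2.1). In either case go to Step 1.

*Remark.* The initial pair is consistent and has $v_i^2=1\pm g_j(0)/(2\mu)$, where $j\equiv i \pmod n$. Hence $v\ge\frac12e$ and $\|v-e\|^2\le\sum_i(v_i^2-1)^2\le\frac12$. The pair therefore belongs to $\mathcal N(\mu)$.

## 3. CONVERGENCE ANALYSIS

We first show that the search is likely to produce a small residual.

**Lemma 3.1.** *Let $(p,q)\in\mathcal N(\mu)$. With probability at least $1/4$, the search does not fail and*

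$$G(\bar z,\bar\lambda)\le m/2,\qquad \|\bar r\|_\infty\le1. \tag{3.1}$$

*This holds even if the errors allowed in Section 2.2 depend on all the random choices, including future ones.*

*Proof.* Consider first the search without errors. Let $\tau$ be the first $t\le T$ with $\Psi_t>K/10$, and let $\tau=T$ if there is none. Write $\mathbb E_t$ for expectation conditional on the steps before step $t$. The rounding in (2.11) is unbiased and has variance at most $1/4$. Thus, for $t<\tau$,

$$\mathbb E_t\,\hat\rho_th_t=r_t,\qquad \mathbb E_t\,\hat\rho_t^2\le\|r_t\|^2+\tfrac14,\qquad |\hat\rho_t-s_t|\le\frac{\hat\rho_t^2}{4K}. \tag{3.2}$$

For real $y$ and $|d|\le1$ we have $\cosh(y+d)\le\cosh y+d\sinh y+\frac34d^2\cosh y$. Together with (2.10) and the last part of (3.2), this gives

$$\Psi_{t+1}\le\Psi_t-\frac{\hat\rho_t}{K}\,h_t^T(z_t-\lambda_t)+\frac{\hat\rho_t^2}{K^2}\,\Psi_t .$$

Since $z_t^T\lambda_t=N$, (2.6) yields $r_t^T(z_t-\lambda_t)=G_t+\frac12\|r_t\|^2$. Using $\Psi_t\le K/10$, we obtain

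$$\mathbb E_t\Psi_{t+1}\le\Psi_t-\frac1K\Big(G_t-\frac1{40}\Big),\qquad t<\tau .$$

Summing over $t<\tau$ and using $S\ge100$ gives

$$\mathbb E\Big[\Psi_\tau+\frac1K\sum_{t<\tau}(G_t+m)\Big]\le2m+\frac S{40}+Sm\le1.05\,Sm. \tag{3.3}$$

By Lemma 2.1, $G_t+m\ge\frac12\|r_t\|^2\ge0$. Therefore (3.3) and Markov's inequality imply

$$\Pr\Big[\sum_{t<\tau}(G_t+m)>\tfrac32Tm\Big]\le0.7,\qquad \Pr[\Psi_\tau>K/10]\le0.0105, \tag{3.4}$$

and (3.3) also implies

$$\mathbb E\sum_{t<\tau}\big(\|r_t\|^2+\tfrac14\big)\le3Tm. \tag{3.5}$$

To bound the mean residual, write

$$\sum_{t<\tau}r_t=-Ky_\tau+U+V,\qquad U=\sum_{t<\tau}(r_t-\hat\rho_th_t),\qquad V=\sum_{t<\tau}(\hat\rho_t-s_t)h_t. \tag{3.6}$$

By (3.2) and (3.5), $\mathbb E\|V\|_\infty\le3Tm/(4K)\le10^{-5}T$.

The terms of $U$ are martingale differences. For $k\ge2$, the function $\phi=\|\cdot\|_k^2$ satisfies

$$\phi(y+d)\le\phi(y)+\nabla\phi(y)^Td+(k-1)\phi(d)$$

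(see [5]). Take $k=2\ell$, so that $\|d\|_\infty^2\le\phi(d)\le3\|d\|_\infty^2$. Applying the inequality term by term, and then (3.2) and (3.5), we find

$$\mathbb E\|U\|_\infty^2\le6\ell\;\mathbb E\sum_{t<\tau}\|r_t-\hat\rho_th_t\|_\infty^2\le72\,\ell Tm .$$

By (2.8), $\mathbb E\|U+V\|_\infty\le0.003T$. Hence $\|U+V\|_\infty>T/2$ has probability at most $0.006$.

With probability at least $0.28$, neither this event nor either event in (3.4) occurs. In that case $\tau=T$ and $\Psi_T\le K/10$. The convexity of $G$ then gives $G(\bar z,\bar\lambda)\le m/2$. Moreover (2.9) gives $\|y_T\|_\infty\le\ln(10^4\ell N)\le12\ell$. Since $r$ is affine, (3.6) shows that $\|\bar r\|_\infty\le0.12+0.5\le1$.

Finally we account for the errors. In the search without errors, $\theta_t$ is independent of $\rho_t$. So the probability that some $\rho_t+\theta_t$ with $t<\tau$ lies within $1/(200T)$ of an integer is at most $0.01$. Outside this event, induction on $t$ shows that the inexact search computes the same integers $s_t$, and hence the same $y_t$, up to time $\tau$. The lemma follows because $0.28-0.01>1/4$. □

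The next lemma shows that (3.1) guarantees acceptance in Step 4, with a margin.

**Lemma 3.2.** *If (3.1) holds, then $p^+,q^+>0$, and the vector $v^+$ with components $(p_i^+q_i^+/\mu^+)^{1/2}$ satisfies*

$$v^+\ge0.51\,e,\qquad \|v^+-e\|\le0.995\sqrt m. \tag{3.7}$$

*Proof.* We drop the bars and denote the pair (2.14) by $(\hat p,\hat q)$. Its components are at least $(1-\alpha)/2-\alpha>0$. By the Cauchy–Schwarz inequality, the means satisfy $z_i\lambda_i\ge1$. Put

$$\sigma_i=z_i+\lambda_i-2\ge0,\qquad w_i=(1-\alpha)v_i+\alpha\ge\tfrac12(1+\alpha).$$

Then

$$\hat p_i\hat q_i=w_i^2+\alpha(1-\alpha)v_i\sigma_i+\alpha^2\big[z_i\lambda_i-1+r_i(z_i-\lambda_i)-r_i^2\big].$$

Since $(z_i-\lambda_i)^2\le\sigma_i^2+4\sigma_i$ and $|r_i|\le1$, we have

$$|r_i(z_i-\lambda_i)|\le|r_i|\big(\sigma_i+2\sqrt{\sigma_i}\big)\le2\sigma_i+r_i^2 .$$

Because $(1-\alpha)v_i\ge2\alpha$, it follows that $\hat p_i\hat q_i\ge w_i^2-2\alpha^2r_i^2$. Thus

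$$\hat v_i:=(\hat p_i\hat q_i)^{1/2}\ge w_i-4\alpha^2r_i^2\ge\tfrac12+\tfrac1{64}. \tag{3.8}$$

By (2.4) and (2.7),

$$\hat p^T\hat q=(1-\alpha)\|v\|^2+\alpha\gamma-\alpha(1-\alpha)\xi^TA\xi\le(1-\alpha)\|v\|^2+\alpha\gamma .$$

Combining this with (3.8) and $8\alpha=\frac12$, we get

$$\|\hat v-e\|^2=\hat p^T\hat q-2e^T\hat v+N\le(1-\alpha)\|v-e\|^2+\alpha G\le\tfrac{31}{32}m .$$

Now $v^+=\sqrt{1+\beta}\,\hat v$. Hence $v^+\ge\hat v\ge0.51e$, and

$$\|v^+-e\|\le(1+\beta/2)\sqrt{31m/32}+\beta\sqrt N/2\le0.995\sqrt m. \qquad\square$$

**Theorem 3.3.** *Algorithm 2.2 terminates with probability one and returns an $\epsilon$-solution of (1.1)-(1.2). The expected number of searches is*

$$O\Big(\sqrt{n/m}\,\log(2+n\Gamma/\epsilon)\Big). \tag{3.9}$$

*Proof.* The current pair always lies in $\mathcal N(\mu)$. By (2.2), the returned point satisfies (1.3). Each acceptance divides $\mu$ by $1+\beta$, so the number of acceptances is bounded by (3.9). By Lemmas 3.1 and 3.2, each search leads to an acceptance with conditional probability at least $1/4$. □

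## 4. GRADIENT EVALUATIONS AND STORAGE

We divide the $T$ systems (2.12) into $T/m=O(\ell^2)$ groups of $m$ systems each. It remains to solve one group with $O(n)$ products with $H$. Each such product costs one gradient evaluation.

**4.1. Exact arithmetic.** In this subsection, arithmetic operations, square roots, exponentials, comparisons and random bits have unit cost. We take $m=n$.

**Lemma 4.1.** *Let $H$ be symmetric with $H\succeq\sigma I$ for a known $\sigma>0$. Let $c_1,\dots,c_n$ be vectors, each of which can be regenerated in $O(n)$ operations. For any $\delta>0$, one can produce, one after another, vectors $\xi_1,\dots,\xi_n$ with $\|\xi_t-H^{-1}c_t\|\le\delta$. This takes at most $4n$ products with $H$, $O(n^2)$ further operations and $O(n)$ storage.*

*Proof.* Let $C=\max_t\|c_t\|$, $\Lambda=2+C/(\sigma\delta)$ and $B=(\Lambda/\sigma)H$. Then $\|B^{-1}\|\le1/\Lambda$. Define

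$$k_t=\sum_{j=t}^nB^{\,t-1-j}c_j\quad(1\le t\le n),\qquad k_{n+1}=0 .$$

These vectors satisfy $\|k_t\|\le C/(\Lambda-1)\le\sigma\delta$ and

$$k_{t+1}=Bk_t-c_t. \tag{4.1}$$

The vector $\xi_t=(\Lambda/\sigma)k_t$ satisfies $H\xi_t=c_t+k_{t+1}$, so it has the required accuracy. Once $k_1$ is known, (4.1) releases each $\xi_t$ with one product and overwrites the previous vector.

It remains to compute

$$k_1=B^{-n}w,\qquad w=\sum_{j=1}^nB^{\,n-j}c_j .$$

Horner's rule gives $w$ with $n$ products. If $w=0$, then $k_1=0$. Otherwise, run the Lanczos three-term recurrence for $B$ from $w$, and keep only its scalar coefficients. It terminates after at most $n$ products. It defines a matrix $Z$ with orthonormal columns and a positive definite tridiagonal matrix $\Theta$ such that $BZ=Z\Theta$ and $w=\|w\|Ze_1$, where $e_1$ is the first coordinate vector. Hence

$$k_1=\|w\|\,Z\,\Theta^{-n}e_1 .$$

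We obtain $\Theta^{-n}e_1$ from $n$ tridiagonal solves, in $O(n^2)$ operations. A second run of the recurrence regenerates the columns of $Z$ and accumulates $k_1$. □

**Theorem 4.2.** *In exact arithmetic, Algorithm 2.2 with $m=n$ can be implemented with storage for $O(n)$ real numbers. It returns an $\epsilon$-solution of (1.1)-(1.2) after an expected*

$$O\big(n\log^2(2n)\,\log(2+n\Gamma/\epsilon)\big) \tag{4.2}$$

*gradient evaluations. The expected number of further operations is $O(n)$ times (4.2).*

*Proof.* For each group we store the $n$ indices of its Walsh vectors. Apply Lemma 4.1 with $c_t=W^Th_t$, with $\sigma$ the least diagonal entry of $W^TW$, and with $\delta$ given by (2.13). Each $\xi_t$ is used in (2.12) as soon as it appears and is then discarded. Its error depends on later Walsh vectors, which Lemma 3.1 permits.

A step of the search takes $O(n)$ operations, including $O(\log K)$ comparisons to find $s_t$. The means are accumulated in two vectors. Step 3 needs one exact solve with $H$, which conjugate gradients provide with at most $n$ products.

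One search and the steps that follow it therefore use $O(n\ell^2)$ gradient evaluations, $O(n^2\ell^2)$ operations and $O(n)$ storage. Theorem 3.3 completes the proof. □

Like the $n$-step termination of conjugate gradients, Theorem 4.2 relies on exact arithmetic. The recurrence (4.1) amplifies errors at every step, so its $O(n)$ stored numbers must carry at least about $n^2$ bits. We now turn to a model in which such bits are counted.

**4.2. Finite precision.** Let $a\ge\max\{5,\log_2n\}$ be an integer. Let $M$ be a symmetric integer matrix with $I\preceq M\preceq2^aI$. Put

$$X=2^{10a},\qquad Q=2^{15a},\qquad R=2^{20a}.$$

Draw a Toeplitz matrix $E_1$, a diagonal matrix $E_2=\mathrm{diag}(\omega_1,\dots,\omega_n)$ and two vectors $c,c'$. All their free entries are independent and uniform in $\{0,\dots,X-1\}$. Define

$$B=I+R\,(QM+E_1+E_2). \tag{4.3}$$

Since $\|E_1+E_2\|\le2^{12a}$, we have

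$$B=RQ(M+F),\qquad \|F\|\le2^{1-3a},\qquad \|B^{-1}\|\le\frac2{RQ},\qquad \|B\|\le R^2. \tag{4.4}$$

Every leading principal minor of $B$ is odd and at most $R^{2n}$ in absolute value. It therefore has at most $40na$ prime divisors.

**Lemma 4.3.** *With probability at least $1/5$, the columns of $(B,c)$ generate $\mathbb Z^n$, and so do the columns of $(B^T,c')$.*

*Proof.* The two matrices have distributions of the same form. It suffices to show that, with probability at least $0.62$, the matrix $(B,c)$ has rank $n$ modulo every prime $\pi$. For $\pi=2$ this always holds. Put $Y=X/(20n)$.

Suppose first that $2<\pi\le Y$. Each random entry takes any given residue with probability at most $(1+1/(20n))/\pi$. Fix $E_2$ and a nonzero $y\in\mathbb F_\pi^n$. Consider the $n$ Toeplitz entries in the row of $E_1$ given by the first nonzero component of $y$. When the other entries are fixed, $y^TB=0$ is a nonsingular triangular system in these $n$ entries. The equation $y^Tc=0$ fixes the residue of one entry of $c$. Both equations hold with probability at most $1.2\,\pi^{-n-1}$.

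Summing over the lines of $\mathbb F_\pi^n$, the rank is deficient with probability at most $1.2/(\pi(\pi-1))$. The sum of these bounds over all odd $\pi\ge3$ is at most $1.2(1-\ln2)<0.37$.

Suppose next that $\pi>Y$. Each residue now has probability at most $2/Y$. Fix $E_1$, regard $\omega_1,\dots,\omega_n$ as indeterminates, and substitute their random values one at a time. Consider the corank of $B$ over the field of rational functions, with coefficients in $\mathbb F_\pi$, in the remaining indeterminates. It is zero initially, and each substitution increases it by at most one.

If the corank becomes positive at substitution $j$, then the coefficient of $\omega_{j+1}\cdots\omega_n$ in $\det B$ vanishes modulo $\pi$. So $\pi$ divides the $j$th leading principal minor. Given $\omega_1,\dots,\omega_j$, there are at most $40na$ such primes. For each of them, any later substitution raises the corank from one to two with probability at most $2/Y$. This is because a nonzero minor of order $n-1$ is affine in the substituted variable, and so vanishes identically for at most one residue.

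If the final corank is one, then $\pi$ divides $\det B$. In that case $c$ lies in the column space of $B$ modulo $\pi$ with probability at most $2/Y$.

Altogether, the primes $\pi>Y$ contribute at most $(n^2+1)\cdot40na\cdot2/Y<0.01$. □

**Lemma 4.4.** *Let $c_1,\dots,c_m$ be integer vectors with $\|c_t\|\le2^a$, where $m\le n$. There is a randomized method that always returns $O(a)$-bit vectors $\xi_t$ with $\|M\xi_t-c_t\|\le2^{-a}$ for all $t$. It uses an expected $O(n)$ products of $M$ with $O(a)$-bit integer vectors. Up to powers of $\log(na)$, it stores $O(mna)$ bits and makes an expected $O(mn^2a)$ further bit operations.*

*Proof.* We describe one attempt, which succeeds in the event of Lemma 4.3. At the end of an attempt the residuals are checked with $m$ products. The attempt is repeated if it breaks down or fails this check.

Put $\nu=4n+6$. For a right-hand side $c$, define

$$k_0=c,\qquad d_j=k_j\bmod R,\qquad k_{j+1}=(k_j-Bd_j)/R,\qquad 0\le j<\nu, \tag{4.5}$$

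where the entries of $d_j$ lie in $[0,R)$. The division is exact because $B\equiv I\pmod R$. By (4.4), all these vectors have $O(a)$-bit entries. Each step needs one product with $M$ and one fast Toeplitz product, and only the current vectors are kept. Summing (4.5) gives

$$B^{-1}c=\sum_{j<\nu}R^jd_j+R^\nu B^{-1}k_\nu. \tag{4.6}$$

*First pass.* Put $c_0=c$, $\Delta=|\det B|$, and $\sigma_t=c'^TB^{-1}c_t$ for $0\le t\le m$. By (4.4), $|\sigma_t|<1$ and $\Delta\le R^{2n}$. Run (4.5) with $B^T,c'$ in place of $B,c$, and call the digit vectors $d_j'$. Accumulating $\sum_jR^jd_j'^Tc_t$ gives the residue of each $\sigma_t$ modulo $R^\nu$. These $m+1$ integers have $O(na)$ bits each.

By Lemma 4.3, the group $\mathbb Z^n/B\mathbb Z^n$, of order $\Delta$, is generated by $c$. The homomorphism $y\mapsto c'^TB^{-1}y \bmod 1$ is injective on this group. Indeed, every integer vector is an integer multiple of $c'$ plus an element of $B^T\mathbb Z^n$. So $c'^TB^{-1}y\in\mathbb Z$ implies $B^{-1}y\in\mathbb Z^n$. It follows that the reduced denominator of $\sigma_0$ is exactly $\Delta$.

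A fraction whose numerator and odd denominator are at most $R^{2n}$ in absolute value is determined by its residue modulo $R^\nu>2R^{4n}$. It can be recovered in quasi-linear time by the fast Euclidean algorithm [7]. We thus obtain $\Delta$, and then all the integers $\Delta\sigma_t$. Define

$$\alpha_t=(\Delta\sigma_t)(\Delta\sigma_0)^{-1}\bmod\Delta,\qquad \beta_t=\alpha_tR^\nu\bmod\Delta .$$

Then $\sigma_t\equiv\alpha_t\sigma_0\pmod1$, and injectivity gives $c_t-\alpha_tc\in B\mathbb Z^n$.

*Second pass.* The matrix $\Delta B^{-1}$ is integral. Using (4.6) twice, we obtain, modulo $\mathbb Z^n$,

$$B^{-1}c_t\equiv\alpha_tB^{-1}c\equiv\beta_tB^{-1}k_\nu=\beta_tR^{-\nu}B^{-1}c-\sum_{j<\nu}\beta_tR^{\,j-\nu}d_j. \tag{4.7}$$

The first term on the right has norm at most $R^{-6}$. In the sum, only the fractional part of $\beta_tR^{j-\nu}$ matters, because $d_j$ is integral. We keep its first four digits in base $R$, which are four consecutive digits of $\beta_t$.

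Run (4.5) for $B,c$, and accumulate the $m$ truncated sums modulo one. This gives every component of every $B^{-1}c_t$ modulo one, with an error of at most $2\nu R^{-3}$. Since $\|B^{-1}c_t\|<1/4$, the representatives nearest to zero approximate the components themselves. Let $\xi_t$ be $RQ$ times the resulting vector. By (4.4),

$$\|M\xi_t-c_t\|\le2^{a+1}\|F\|+2^aRQ\sqrt n\cdot2\nu R^{-3}\le2^{-a}.$$

Each pass has $O(n)$ steps. Each step makes $\tilde O(mn)$ operations on $O(a)$-bit numbers. We store $O(m)$ vectors of $O(a)$-bit numbers and $O(m)$ integers of $O(na)$ bits. The expected number of attempts is at most five. □

**Theorem 4.5.** *Suppose that, before the scaling of Section 2, the entries of $A,b,l,u$ are integers of absolute value at most $2^L$, where $L\ge\log_22n$. Suppose that gradients are evaluated exactly, and let $\epsilon=2^{-L}$. For every $1\le m\le n$, Algorithm 2.2 can be implemented with $\tilde O(mnL)$ bits of storage. It returns an $\epsilon$-solution of (1.1)-(1.2) after an expected*

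$$O\big(n^{3/2}m^{-1/2}L\log^2(2n)\big) \tag{4.8}$$

*gradient evaluations, all at points with $O(L)$-bit coordinates. The expected number of further bit operations is $\tilde O(mnL)$ times (4.8).*

*Proof.* After scaling, the data are multiples of $1/4$ of size $2^{O(L)}$. Until termination, $\mu$ lies between $2^{-O(L)}$ and $2^{O(L)}$.

For a pair in $\mathcal N(\mu)$ we have $\mu/4\le p_iq_i\le4N\mu$. Moreover, for $i\le n$, we have $p_i+p_{n+i}=2$ and $q_i-q_{n+i}=g_i(x)$. One of $p_i,p_{n+i}$ is at least one, so the corresponding multiplier is at most $4N\mu$. The other multiplier is then at most $4N\mu+|g_i(x)|$. It follows that all $p_i$ and $q_i$ lie between $2^{-O(L)}$ and $2^{O(L)}$. Hence $\|W\|$, $\|H\|$ and $\|H^{-1}\|$ are at most $2^{O(L)}$.

Round the diagonal matrix $W^TW$ and the right-hand sides to $CL$ binary places, where $C$ is a sufficiently large constant, and multiply by a power of two. The resulting integer systems satisfy the assumptions of Lemma 4.4 with $a=O(L)$. That lemma solves each group of systems (2.12), and the system in Step 3, to any prescribed accuracy $2^{-O(L)}$.

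The vector $Ky_t$ is integral and is stored exactly. Evaluating (2.9) and (2.12) to $O(L)$ places meets the error tolerance of Section 2.2. The test $\Psi_t>K/5$ may also be approximate, because $\Psi_t\le K/10$ throughout the successful event of Lemma 3.1.

In Step 3 we compute $x^+$, $q^+$ and $\mu^+$ to $O(L)$ places. We then set $p^+=e+Jx^+$ and reset the first $n$ components of $q^+$ so that $J^Tq^+=g(x^+)$ holds exactly. This takes one more gradient evaluation. If $C$ is large enough, the total effect on the quantities in (3.7) is less than $10^{-4}$.

In Step 4 we test positivity exactly. We test $v^+\ge0.505e$ and $\|v^+-e\|\le0.998\sqrt m$ with errors below $10^{-4}$. Then only pairs in $\mathcal N(\mu^+)$ are accepted, and by Lemma 3.2 every search satisfying (3.1) leads to an acceptance. The proof of Theorem 3.3 therefore applies.

The expected number of searches is $O(\sqrt{n/m}\,L)$, and each makes $O(\ell^2)$ calls to Lemma 4.4. The other work in a search is $\tilde O(TnL)$ bit operations. These bounds prove the theorem. □

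Because neither theorem involves the conditioning of $A$, both apply to linear programs with finite bounds. Suppose that $\min\{c^Tx:\ Mx=d,\ x\in\Omega\}$ is feasible, and take $f(x)=c^Tx+\frac\rho2\|Mx-d\|^2$. An $\epsilon$-solution has cost at most $\epsilon$ above the optimum and satisfies

$$\|Mx-d\|^2\le2(\epsilon+\|c\|\,\|u-l\|)/\rho .$$

The penalty $\rho$ enters the counts only through its logarithm.

The results are worst-case bounds for convex quadratic objectives. The constants in (2.8) were chosen for ease of proof, and no numerical tests have been made. We do not know whether the factor $m^{-1/2}$ in (4.8) is best possible. In particular, it remains open whether $n^{3/2}$ can be improved when only $\tilde O(nL)$ bits may be stored.
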